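\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,framed,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{question}{Question}
\DeclareMathOperator{\SC}{SC}
\DeclareMathOperator{\win}{win}
\DeclareMathOperator{\E}{\mathbb{E}}

\title{A Short Way Past the Metric Voting Distortion Barrier}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Voters and candidates lie in an unknown metric space, and each voter ranks the candidates by distance. From the rankings alone, a voting rule must pick a candidate whose average distance to the voters is within a small factor, the \emph{distortion}, of the best possible. Deterministic rules cannot beat distortion $3$. Charikar, Ramakrishnan, Wang, and Wu proved that there is a randomized rule with distortion below $2.753$.

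We give a short proof of this theorem by showing that a known rule, the stable $2$-lottery, has distortion at most $5/2$. Better constants are known, even for this rule, so our contribution is the argument. It consists of one elementary inequality about rankings and two uses of the triangle inequality. It involves no mixture of rules, no reduction to special metrics, and no numerical optimization. The only outside result it uses is the minimax theorem.
\end{abstract}

\section{Introduction}

A ranked ballot records which candidates a voter prefers, but not by how much. The \emph{metric distortion} framework of Anshelevich, Bhardwaj, Elkind, Postl, and Skowron \cite{ABEPS18} measures what this omission costs. A voter's cost for a candidate is the distance between them in a hidden metric space. A rule is judged by the worst-case ratio between the expected average cost of its choice and that of the best candidate.

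\paragraph{The barrier of 3.}
The optimal distortion of a deterministic rule is $3$ \cite{ABEPS18,GHS20}, and Kizilkaya and Kempe \cite{KK22} found a very short proof of the upper bound. Choosing a random voter's favorite candidate also achieves $3$ \cite{FFG16,AP17}, and for years no randomized rule was known to do better. Charikar, Ramakrishnan, Wang, and Wu \cite{CRWW24} then showed that distortion below $2.753$ is possible. Their rule mixes Maximal Lotteries with a continuous family of rules built on the weighted uncovered set.

\paragraph{Two routes past the barrier.}
Frank \cite{Fra26} and Ye \cite{Ye26} independently obtained $5/2$, with the simplest earlier proof that we know. It follows the outline of \cite{CRWW24} and has four parts: a reduction to the biased metrics of \cite{CR22}, the analysis of Maximal Lotteries from \cite{CRWW24}, the analysis of a second lottery that averages the scores in a veto process over time, and an inequality showing that the two lotteries make up for each other's weaknesses.

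The other route uses a single equilibrium lottery. Cai, Frank, Hastings, Ramakrishnan, Wang, and Ye \cite{CFH26} proved the tight bound of $7/3$ for stable $2$-lotteries, and $2.1248$ for a generalization. They pass to biased metrics and bound each voter's cost with the help of a carefully chosen potential function. Independently, Shah \cite{Sha26} reached $2.1361$ by charging costs to cuts in the voters' rankings, which leads to inequalities in four variables that are verified by computer. These rules are easy to state, but their analyses aim at sharp constants and are more involved.

\begin{question}
Can the barrier be broken with both a single rule and a one-page proof?
\end{question}

We show that it can.

\begin{theorem}\label{thm:main}
Every election has a stable $2$-lottery, and any rule that draws the winner from one has distortion at most $5/2$. In particular, there is a randomized voting rule with distortion less than $2.753$.
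\end{theorem}

The last sentence is the main result of \cite{CRWW24}. We obtain it with a different rule, and do not analyze their mixture.

\subsection{Our Techniques and Voting Rule}

\paragraph{The favorite of three.}
Draw three candidates $a,b,c$ from a stable $2$-lottery, and let $w$ be the favorite of a random voter $v$ among them. Then $w$ has the same distribution as $a$. This \emph{stationarity} is also what drives the analyses of \cite{CFH26,Sha26}. Let $i^*$ be the optimal candidate, and call $\delta_v(j)=d(v,j)-d(v,i^*)$ the \emph{excess cost} of $j$ for $v$. The whole proof is the chain
\begin{equation}\label{eq:chain}
4\E[\delta_v(a)]+3\E[\delta_v(w)]
\;\le\; 3\E[d(i^*,a)]
\;=\; 3\E[d(i^*,w)]
\;\le\; 3\E[\delta_v(w)]+6\E[d(v,i^*)].
\end{equation}
The middle step is stationarity and the last is the triangle inequality. The excess cost of $w$ cancels, so the expected excess cost of $a$ is at most $3/2$ times the optimal cost.

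\paragraph{What is new and what is borrowed.}
The new step is the first one in \eqref{eq:chain}, which bounds the excess costs of $a$ and $w$ \emph{together}. It comes from Lemma~\ref{lem:key}, which tracks one number per voter. Because of the cancellation, we never estimate how many voters lie at a given distance from $i^*$. In the mixing proofs, such estimates are needed for each of the rules, and must then be balanced.

The remaining ingredients are known. Stable lotteries are due to Cheng, Jiang, Munagala, and Wang \cite{CJMW20}, and the version with independent draws to Charikar, Ramakrishnan, Tan, and Wang \cite{CRTW25}. Integrating over balls around $i^*$ comes from \cite{CR22,CRWW24}, and we do it directly in the given metric as in \cite[Lemma~3]{Sha26}. Playing an equilibrium against its own restriction to a ball is the opening move in the analysis of Maximal Lotteries in \cite{CRWW24}. The estimate \eqref{eq:challenge} that it gives here can also be derived from \cite[Lemmas~2 and~4]{Sha26}. We include proofs of everything we use from these papers.

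\subsection{Further Related Work}

Every randomized rule has distortion at least $2.1126$ \cite{CR22}; a lower bound above $2$ was found independently in \cite{PS21}. Rules that see only aggregate pairwise comparisons cannot beat $3$ \cite{GKM17}, which explains why the game below compares three candidates at a time. That comparisons among triples suffice was shown in \cite{CRTW25}.

\section{Preliminaries and Notation}

\paragraph{Elections.}
An election has finite nonempty sets $V$ of voters and $C$ of candidates, and a strict ranking $\succ_v$ of $C$ for each voter $v$. For $I\subseteq C$, we write $I\succ_v j$ if $v$ ranks every member of $I$ strictly above $j$. This forces $j\notin I$. A \emph{lottery} is a probability distribution $D$ on $C$, and $D(I)$ is the mass it gives to $I$. Inside probabilities and expectations, $v$ is a uniformly random voter. Draws from lotteries are independent of $v$ and of each other.

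\paragraph{Metrics, social cost, and distortion.}
A pseudometric $d$ on $V\cup C$ is \emph{consistent} with the election if $i\succ_v j$ implies $d(v,i)\le d(v,j)$. The \emph{social cost} of a candidate $j$ is $\SC(j)=\E[d(v,j)]$, and $i^*$ denotes a candidate that minimizes it. A voting rule assigns a lottery $D$ to each election. It has \emph{distortion} at most $\gamma$ if $\E_{a\sim D}[\SC(a)]\le\gamma\SC(i^*)$ for every election and every consistent $d$.

\section{Stable Lotteries}

The rule comes from the following game.

\begin{framed}
\begin{center}\textbf{The Two-Against-One Game}\end{center}
\begin{itemize}
\item A challenger names a lottery $A$ and a defender names a lottery $D$.
\item Draw $a\sim A$ and $b,c\sim D$. Give each draw an independent uniform label in $[0,1]$.
\item A random voter picks her favorite of the three draws, breaking ties between copies of a candidate in favor of the larger label. Let $\win(A,D)$ be the probability that she picks the first draw.
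\end{itemize}
\begin{center}\textbf{The Stable $2$-Lottery Rule}\end{center}
\begin{itemize}
\item Call $D$ a \emph{stable $2$-lottery} if $\win(A,D)\le\frac13$ for every lottery $A$. Output one draw from any such $D$.
\end{itemize}
\end{framed}

We first recall existence \cite{CJMW20,CRTW25} and stationarity \cite{CFH26,Sha26}, with their usual proofs.

\begin{proposition}\label{prop:stable}
Every election has a stable $2$-lottery. If $D$ is one, then a random voter's favorite $w$ among $a,b,c\sim D$ has distribution $D$.
\end{proposition}

\begin{proof}
For a challenger who always plays $j$, conditioning on the first label $z$ gives
\[
\win(j,D)=\E\int_0^1\bigl(D(\{k: j\succ_v k\})+zD(j)\bigr)^2\,dz .
\]
So $\win(A,D)$ is continuous, linear in $A$, and convex in $D$. For such a function on a product of simplices, the minimax theorem \cite{Sio58} allows the minimum and maximum to be exchanged. Since $\win(A,A)=\frac13$ by symmetry,
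\[
\min_D\max_A\win(A,D)=\max_A\min_D\win(A,D)\le\tfrac13 .
\]
If $D$ is stable, then by symmetry $\Pr[w=j]=3D(j)\win(j,D)\le D(j)$ for every $j$. Both sides sum to $1$ over $j$, so equality holds throughout.
\end{proof}

The next lemma is the heart of the proof. It concerns only the rankings.

\begin{lemma}\label{lem:key}
Let $D$ be a stable $2$-lottery, and let $w$ be the favorite of a random voter $v$ among $a,b,c\sim D$. For every nonempty $I\subseteq C$,
\[
4\Pr[I\succ_v a]+3\Pr[I\succ_v w]\le 3\Pr[a\notin I].
\]
\end{lemma}

\begin{proof}
Let $q=D(I)$ and $p=1-q$. Let $y=D(\{j: I\succ_v j\})$ be the mass that $v$ ranks below all of $I$, so that $0\le y\le p$. The favorite of three draws is below all of $I$ exactly when all three are, so we must show
\[
4\E[y]+3\E[y^3]\le 3p .
\]
This is trivial if $p=0$, so assume $p>0$.

Let the challenger play $D$ conditioned on $I$ (or any member of $I$, if $q=0$), and fix $v$. The challenger wins for sure if both of the defender's draws are below all of $I$. By symmetry, the challenger wins with probability $\frac12$ if one is below all of $I$ and the other is in $I$, and with probability $\frac13$ if both are in $I$. These disjoint events have probabilities $y^2$, $2yq$, and $q^2$. Stability therefore gives $\E[y^2+yq+q^2/3]\le\frac13$, that is,
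\begin{equation}\label{eq:challenge}
3\E[y(y+q)]\le K,\qquad\text{where } K=1-q^2=p^2+2pq .
\end{equation}

Next, $3y(p-y)\le p^2\le K$, and so $3y(p-y)^2\le K(p-y)$. Expanding this and adding $Ky+6py(y+q)$ to both sides, we get
\[
4Ky+3y^3\le Kp+6py(y+q).
\]
By \eqref{eq:challenge}, the right side has expectation at most $3Kp$. Since $0<K\le1$, it follows that
\[
4\E[y]+3\E[y^3]\le 4\E[y]+\frac{3}{K}\E[y^3]\le 3p. \qedhere
\]
\end{proof}

\section{Stable Lotteries Get Distortion \texorpdfstring{$5/2$}{5/2}}

It remains to apply the lemma to balls around the optimal candidate.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Existence is part of Proposition~\ref{prop:stable}. Fix a stable $2$-lottery $D$ and a consistent $d$. Let $v,a,w$ be as in Lemma~\ref{lem:key}, and recall that $\delta_v(j)=d(v,j)-d(v,i^*)$.

For $t\ge0$, let $I_t=\{k\in C: d(i^*,k)\le t\}$, which contains $i^*$. If $\delta_v(j)>t$, then every $k\in I_t$ satisfies $d(v,k)\le d(v,i^*)+t<d(v,j)$, and so $I_t\succ_v j$. Lemma~\ref{lem:key} thus gives
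\[
4\Pr[\delta_v(a)>t]+3\Pr[\delta_v(w)>t]\le 3\Pr[d(i^*,a)>t].
\]
Any bounded random variable $X$ has $\E[X]\le\int_0^\infty\Pr[X>t]\,dt$, with equality when $X\ge0$. Integrating over $t$ therefore yields
\[
4\E[\delta_v(a)]+3\E[\delta_v(w)]\le 3\E[d(i^*,a)].
\]
On the other hand, by Proposition~\ref{prop:stable} and the triangle inequality,
\[
\E[d(i^*,a)]=\E[d(i^*,w)]\le\E[d(v,w)+d(v,i^*)]=\E[\delta_v(w)]+2\SC(i^*).
\]
Together these give $4\E[\delta_v(a)]\le6\SC(i^*)$. As $a$ is independent of $v$, we conclude that
\[
\E[\SC(a)]=\SC(i^*)+\E[\delta_v(a)]\le\tfrac52\SC(i^*). \qedhere
\]
\end{proof}

\section{Discussion}

We broke the barrier of $3$ by bounding the cost of one draw together with the cost of the favorite of three. The last section used only stationarity and Lemma~\ref{lem:key}. The same lines give distortion at most $1+2\lambda$, for $\lambda\ge0$, whenever the favorite $w$ of some number of draws is distributed like a single draw $a$, and
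\[
\Pr[I\succ_v a]+\lambda\Pr[I\succ_v w]\le\lambda\Pr[a\notin I]\qquad\text{for all nonempty } I\subseteq C.
\]
Our argument does not recover the sharp bounds, which leaves two questions.
\begin{itemize}
\item Is there an equally short proof of the tight bound of $7/3$ for stable $2$-lotteries \cite{CFH26}?
\item The optimal randomized distortion lies between $2.1126$ \cite{CR22} and $2.1248$ \cite{CFH26}. How close can the criterion above come if the number of draws is random, as in \cite{Sha26}?
\end{itemize}

\end{document}
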